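# The Circle Criterion Is Exact for Rigid Formations Led by a Flex Node with an Isotropic Linear Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks which linear laws allow a flex node to lead a distance-based gradient formation of $N$ followers to a target in 2-D or 3-D. The law is finite-dimensional and time-invariant, stabilizes the leader alone, and has sensitivity function $S$. If $S+I/N$ is positive real, the leader reaches the target from every initial state, for all connected graphs, feasible distances and analytic potentials of the usual convex type. With a strict margin, the triangle in 2-D and the tetrahedron in 3-D are almost globally asymptotically stable. For laws that commute with rotations, the condition is the circle criterion for the sector $[1/(N+1),1]$, and it is also necessary. When it fails, every generically rigid graph has desired distances for which some trajectory of the standard control law circles the target forever. The constant $1/N$ cannot be increased even if a null set of initial states is disregarded.

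## I. Introduction

Gradient control laws stabilize a rigid formation locally, using only relative positions measured in local frames [1], [2]. Results beyond the local one are known for special graphs, such as the triangle [3] and triangulated graphs [4].

Pham, Trinh and Ahn [5] attach a *flex node* to a rigid graph by a single edge; see also [6]. For a triangle in the plane and a tetrahedron in space, they show that every undesired equilibrium is unstable. They also let the flex node act as a leader. Their Theorem 4.1 gives convergence to the equilibrium set, and almost global stability in the two special cases, when the leader's input either stops in finite time or is proportional to its displacement from a target.

A real leader may have a lag, integral action or a compass error. Passivity is the usual tool for dynamic controllers in formations [7]. Proportional-integral laws are studied in [8], [9], and local convergence under dynamic edge controllers in [10]. These works give sufficient conditions. Formations are also known to move in circles when neighbors disagree about a distance [11], [12]. Here all distances are consistent, and the desired formation remains an equilibrium.

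We determine how far the leader's law in [5] can be generalized. Each linear law that stabilizes the lone leader has an index $\nu\ge0$, computed from the lone leader's frequency response. The contributions are as follows.

1. If $N\nu\le1$, every trajectory approaches the equilibrium set and the leader reaches the target. If $N\nu<1$, the triangle and the tetrahedron are almost globally asymptotically stable (Theorem 3.1). The proportional law of [5] has $\nu=0$.
2. If the law commutes with rotations and $N\nu>1$, convergence fails on every generically rigid graph, for suitable desired distances and the standard potential (Theorem 4.1). Such a law can therefore be guaranteed to lead exactly $\lfloor1/\nu\rfloor$ followers, whichever rigid graph joins them.
3. Failure can occur on an open set of initial states, for an open set of desired shapes. In the plane this holds for every first-order lag with $N\nu>1$ (Theorem 4.2). In both dimensions it holds for some laws with $N\nu$ arbitrarily close to 1 (Theorem 4.3).

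For example, a leader with gain $k$ and lag $\tau$ almost globally stabilizes every planar triangle if $k\tau<4$, and fails to do so for some triangles whenever $k\tau>4$. Linearization at the desired formation does not detect this threshold.

Sufficiency follows the classical Lyapunov proof of the circle criterion [13], with a dissipation inequality that holds for every formation. The circle criterion is known to be sharp when complex feedback gains are allowed; see the complex Aizerman theorem in [14]. Our necessity proof builds on that idea by showing that an ordinary gradient formation produces the required complex gain when it rotates. We know of no earlier necessary and sufficient condition for this leader problem.

Section II fixes the model. Section III proves convergence, and Section IV constructs the counterexamples. Section V evaluates the threshold for three common laws, and Section VI concludes.

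## II. Preliminaries

### A. Graph and potential

Let $d\in\{2,3\}$. The *core* $\mathcal G_r$ is a connected graph on the followers $1,\dots,N$, where $N\ge2$. The graph $\mathcal G$ adds the flex node $n=N+1$ and the edge $(N,n)$. Agent $i$ has position $p_i\in\mathbb R^d$, and $z_{ij}=p_i-p_j$. The desired distances $\bar d_{ij}>0$ are always assumed *feasible*: they are the edge lengths of some configuration in $\mathbb R^d$. Put
$$e_{ij}=|z_{ij}|^2-\bar d_{ij}^{\,2},\qquad V(p)=\tfrac12\sum_{\text{edges}}\phi_{ij}(e_{ij}),\qquad g_{ij}=\phi_{ij}'(e_{ij}).$$
Then $\nabla_{p_i}V=\sum_jg_{ij}z_{ij}$, summed over the neighbors of $i$.

**Assumption 2.1.** Each $\phi_{ij}$ is real analytic on an open interval containing $[-\bar d_{ij}^{\,2},\infty)$. Its derivative is strictly increasing, and $\phi_{ij}(0)=\phi_{ij}'(0)=0$.

This is the convexity assumption of [5], with analyticity required everywhere. The *standard potential* is $\phi_{ij}(e)=e^2/2$, for which $g_{ij}=e_{ij}$.

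The rigidity matrix of a core configuration is defined by $(\mathcal Ru)_{ij}=z_{ij}^T(u_i-u_j)$. The configuration is *infinitesimally rigid* if it affinely spans $\mathbb R^d$ and $\ker\mathcal R$ consists of the velocities of rigid motions. The core is *generically rigid* if it has such a configuration, which requires $N\ge d+1$. These configurations then form an open dense set [15], which is preserved by invertible affine maps.

### B. The leader's law

Place the target at the origin and write $y=p_n$. The closed loop is
$$\dot p_i=-\nabla_{p_i}V\quad(i\le N),\qquad \dot y=v-f,\qquad f:=\nabla_{p_n}V. \tag{1}$$
The additional input is $v=-K(s)y$, where $K$ is a proper real rational $d\times d$ matrix with minimal realization
$$\dot\xi=A_K\xi-B_Ky,\qquad v=C_K\xi-D_Ky.$$
With $x=(y,\xi)$, the leader obeys
$$\dot x=Ax-Bf,\quad v=Cx,\qquad A=\begin{bmatrix}-D_K&C_K\\-B_K&A_K\end{bmatrix},\quad B=\begin{bmatrix}I\\0\end{bmatrix},\quad C=B^TA. \tag{2}$$

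**Assumption 2.2.** The matrix $A$ is Hurwitz; that is, the leader alone reaches the target.

Both assumptions are in force throughout. The equilibrium set and the desired set are
$$\mathcal Q=\{x=0,\ \nabla V=0\},\qquad \mathcal Q_C=\{x=0,\ V=0\}.$$

**Problem 2.1.** For which laws $K$ does every trajectory of (1) satisfy $y(t)\to0$, for all feasible distances and all potentials satisfying Assumption 2.1?

### C. The index of a law

The transfer function from $f$ to $-\dot y$ is the sensitivity
$$S(s)=s\,(sI+K(s))^{-1}=I+C(sI-A)^{-1}B.$$
Since $C=B^TA$, we have $S(0)=0$. Define
$$\nu=\sup_{\omega\in\mathbb R}\lambda_{\max}\Big(-\tfrac12\big(S(\mathrm i\omega)+S(\mathrm i\omega)^*\big)\Big)\ \ge0 .$$
Thus $N\nu\le1$ means that $S+I/N$ is positive real.

The realization $(A,B,C)$ is minimal. A left eigenvector of $A$ that annihilates $B$ has zero $y$-part, so it vanishes by controllability of $(A_K,B_K)$. If $Ax=\lambda x$ and $Cx=0$, then $\lambda y=0$. Hence $y=0$, and $\xi=0$ by observability of $(C_K,A_K)$.

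A law is *isotropic* if $K$ commutes with all rotations. For $d=2$ this means $K=k_1I+k_2J$, where $J$ is rotation by $90^\circ$. For $d=3$ it means $K=k_1I$, and we set $k_2=0$. We identify the plane, or the horizontal plane of $\mathbb R^3$, with $\mathbb C$, and put
$$\kappa=k_1+\mathrm ik_2,\qquad \sigma(s)=\frac{s}{s+\kappa(s)} .$$
The matrix $S(\mathrm i\omega)$ is then normal, with eigenvalues $\sigma(\mathrm i\omega)$ and $\overline{\sigma(-\mathrm i\omega)}$. Therefore
$$\nu=\sup_{\omega\in\mathbb R}\big(-\operatorname{Re}\sigma(\mathrm i\omega)\big). \tag{3}$$

**Remark 2.1.** By (3), $N\nu\le1$ holds exactly when the Nyquist curve of $\kappa(s)/s$ avoids the open disc with diameter $[-n,-1]$. Together with Assumption 2.2, this is the circle criterion for the sector $[1/n,1]$.

## III. Stability analysis under the circle criterion

### A. A Lyapunov function

**Lemma 3.1.** There is a matrix $\Sigma\succ0$ such that $W=V+\frac12x^T\Sigma x$ satisfies
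$$\dot W\le-\Big(\frac1N-\nu\Big)|f|^2-\sum_{i\le N}\Big|\dot p_i-\frac fN\Big|^2. \tag{4}$$

*Proof.* The function $S+\nu I$ is positive real and has the minimal realization $(A,B,C,(1+\nu)I)$. The positive real lemma [13, Lemma 6.2], applied with input $-f$, gives $\Sigma\succ0$ with
$$\tfrac{d}{dt}\big(\tfrac12x^T\Sigma x\big)\le-f^T\big(Cx-(1+\nu)f\big)=\nu|f|^2-f^T\dot y.$$
Translation invariance of $V$ gives $\sum_{i\le N}\dot p_i=f$. Hence
$$\dot V=f^T\dot y-\sum_{i\le N}|\dot p_i|^2=f^T\dot y-\frac{|f|^2}N-\sum_{i\le N}\Big|\dot p_i-\frac fN\Big|^2 .$$
Adding the two relations proves (4). ∎

### B. Triangle and tetrahedron adding a flex node

The next lemma is the content of [5, Section III]. We include a short proof.

**Lemma 3.2.** If the core is the complete graph on $d+1$ nodes, then $\nabla^2V$ has a negative eigenvalue at every critical point with $V>0$.

*Proof.* The Hessian form is
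$$u^T\nabla^2V\,u=\sum_{\text{edges}}\Big(g_{ij}|u_i-u_j|^2+2\phi_{ij}''(e_{ij})\big(z_{ij}^T(u_i-u_j)\big)^2\Big).$$
At a critical point $f=0$. If $z_{nN}=0$, then $g_{nN}<0$, and moving only the flex node gives a negative value.

Otherwise $e_{nN}=0$, so some core edge has a nonzero error. Let $\Omega$ be the Laplacian of the core with weights $g_{ij}$. It annihilates the all-ones vector and the $d$ coordinate vectors of the core, so $\sum g_{ij}|z_{ij}|^2=0$. For a configuration $q$ with the desired distances,
$$\sum g_{ij}|q_i-q_j|^2=-\sum g_{ij}e_{ij}<0 .$$
Hence some coordinate vector $a$ of $q$ has $a^T\Omega a<0$. In particular $\Omega\ne0$, so the $d+1$ null vectors above are linearly dependent. The core therefore lies in a hyperplane, with unit normal $m$. Take $u_i=a_im$ for $i\le N$ and $u_n=u_N$. The form then equals $a^T\Omega a<0$. ∎

### C. Convergence

**Theorem 3.1.** Let $N\nu\le1$.

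1. Every trajectory is bounded and approaches $\mathcal Q$. In particular $y(t)\to0$.
2. The set $\mathcal Q_C$ is locally asymptotically stable.
3. If $N\nu<1$, every trajectory converges to a point of $\mathcal Q$. If, in addition, the core is a triangle with $d=2$ or a tetrahedron with $d=3$, the limit lies in $\mathcal Q_C$ for almost every initial state.

*Proof.* 1) The graph is connected and $\phi_{ij}(e)\to\infty$ as $e\to\infty$, so $W$ has compact sublevel sets. By (4), trajectories are bounded.

On a limit set $W$ is constant, so $\dot p_i=f/N$ for all $i\le N$. The relative positions in the core are then constant. Agent 1 has neighbors only in the core, so its velocity is constant, and it is zero by boundedness. Thus $f=0$ and $\nabla V=0$. Finally, the only solution of $\dot x=Ax$ that is bounded on all of $\mathbb R$ is $x=0$.

2) The set $\mathcal Q_C=\{W=0\}$ is compact. By the Łojasiewicz gradient inequality, it has a neighborhood in which every critical point of $V$ has $V=0$. Small sublevel sets of $W$ are forward invariant and lie in this neighborhood. Now apply 1).

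3) Let $\Sigma_0\succ0$ solve $\Sigma_0A+A^T\Sigma_0=-I$. Then
$$\tfrac d{dt}\,x^T\Sigma_0x\le-\tfrac12|x|^2+2\|\Sigma_0B\|^2|f|^2.$$
For small $\epsilon>0$, it follows from (4) that $W_1=W+\epsilon x^T\Sigma_0x$ satisfies $\dot W_1\le-c_0(|x|^2+|\nabla V|^2)$ with $c_0>0$. Write $X=(p,\xi)$. Both $|\dot X|$ and $|\nabla W_1|$ are at most a constant times $|x|+|\nabla V|$. Hence, for some $c>0$,
$$\dot W_1\le-c\,\big(|\dot X|^2+|\nabla W_1|^2\big). \tag{5}$$
A bounded curve along which an analytic function satisfies (5) converges to a point [16].

Now let the core be a triangle or tetrahedron, and let $X^*\in\mathcal Q\setminus\mathcal Q_C$. Denote by $H$ the Hessian of $W_1$ at $X^*$, and by $\mathcal J$ the Jacobian of the closed loop there. Take a negative direction from Lemma 3.2, translate it so that $u_n=0$, and give it zero $\xi$-part. This produces $h_0$ with $h_0^THh_0<0$.

Expanding (5) to second order gives $h^TH\mathcal Jh\le-c|Hh|^2$ for all $h$. Also $|h^THh|\le|Hh|^2/\lambda$, where $\lambda$ is the smallest nonzero singular value of $H$. Along $\dot h=\mathcal Jh$ with $h(0)=h_0$, the quantity $-h^THh$ therefore grows exponentially. So $\mathcal J$ has an eigenvalue with positive real part.

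Apply the center-stable manifold theorem [17] to the time-one map. The point $X^*$ has a neighborhood in which the points whose forward orbits never leave it form a null set. Countably many such neighborhoods cover $\mathcal Q\setminus\mathcal Q_C$. A trajectory converging to this set meets one of the corresponding null sets at an integer time. The time-one map is a local diffeomorphism, so preimages of null sets are null. ∎

## IV. Formations that circle the target

Throughout this section the potential is the standard one.

### A. Necessity of the criterion

**Theorem 4.1.** Let the law be isotropic with $N\nu>1$, and let the core be any generically rigid graph. There are feasible desired distances for which (1) has a periodic solution with $|y(t)|$ constant and positive. On this solution the formation rotates rigidly about the target. The relative errors $e_{ij}/\bar d_{ij}^{\,2}$ can be made arbitrarily small.

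*Proof.* Choose an infinitesimally rigid configuration $q$ with distinct points and with $q_N$ different from the centroid. After an affine map,
$$\sum q_i=0,\qquad\sum q_iq_i^T=I,\qquad\rho:=|q_N|>0 .$$
The function $-\operatorname{Re}\sigma(\mathrm i\omega)$ is continuous, vanishes at $0$, and exceeds $1/N$ somewhere. So there is $\omega\neq0$ with
$$\epsilon:=-\operatorname{Re}\sigma(\mathrm i\omega)-1/N\in(0,\rho^2/2).$$
Put $\lambda=\sqrt{\epsilon/2}$, and let $\mathbf e_1,\mathbf e_2$ be the horizontal unit vectors. Rotate $q$ so that
$$q_N=\sqrt{2\epsilon}\,\mathbf e_1+b\,\mathbf e_2,\qquad b=\pm\sqrt{\rho^2-2\epsilon},$$
with the sign chosen so that $\lambda b\ne-\operatorname{Im}\sigma(\mathrm i\omega)$. Define
$$p_i^*=\mathbf e_1/N+\lambda q_i\ \ (i\le N),\qquad p_n^*=-\sigma(\mathrm i\omega),\qquad f^*=\omega\mathbf e_2 .$$
Let $J$ generate the rotations of the horizontal plane. We show that $p_i(t)=R\,e^{\omega tJ}p_i^*$ is a solution, with $f(t)=R\,e^{\omega tJ}f^*$, for large $R$ and suitable distances.

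*The leader.* In complex notation $f(t)=R\,\mathrm i\omega e^{\mathrm i\omega t}$. The periodic solution of (2) with this input has $y(t)=-R\,\sigma(\mathrm i\omega)e^{\mathrm i\omega t}$, as required. Its modulus is at least $R/N$.

*The flex edge.* The points $p_N^*$ and $p_n^*$ are distinct and horizontal, and both have first coordinate $1/N+\epsilon$. Hence $f^*=g^*z_{nN}^*$ for a real number $g^*$. Set $\bar d_{nN}^{\,2}=R^2|z_{nN}^*|^2-g^*$, which is positive for large $R$. This gives the required $f(t)$.

*The core.* The remaining equations are
$$\mathcal R^Tg=\ell,\qquad \ell_i:=\delta_{iN}f^*-\omega Jp_i^*,$$
where $\mathcal R$ is the rigidity matrix at $p^*$, $g$ lists the core edge errors, and $\delta_{iN}$ is the Kronecker symbol. We have $\sum\ell_i=0$. Using $\sum_{i\le N} p_i^*p_i^{*T}=\mathbf e_1\mathbf e_1^T/N+\lambda^2I$, we also find
$$\sum_{i\le N}\ell_ip_i^{*T}=\omega\big(\lambda\mathbf e_2q_N^T-\lambda^2J\big)=\omega\Big(\frac\epsilon2(\mathbf e_1\mathbf e_2^T+\mathbf e_2\mathbf e_1^T)+\lambda b\,\mathbf e_2\mathbf e_2^T\Big).$$
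This matrix is symmetric, so $\ell$ is orthogonal to the velocities of all rigid motions. By infinitesimal rigidity, $\ell\in\operatorname{im}\mathcal R^T$.

For core configurations $r$, define
$$\Phi(r)=\mathcal R^T\big(|z_{ij}^*|^2-|r_i-r_j|^2\big)_{ij}\in\operatorname{im}\mathcal R^T.$$
It vanishes at $p^*$, where its derivative $-2\mathcal R^T\mathcal R$ maps onto $\operatorname{im}\mathcal R^T$. For large $R$, the implicit function theorem gives $r=p^*+O(R^{-2})$ with $\Phi(r)=\ell/R^2$. Set $\bar d_{ij}=R|r_i-r_j|$. These distances are feasible, and $\mathcal R^Tg=R^2\Phi(r)=\ell$. All relative errors are $O(R^{-2})$. ∎

Theorems 3.1 and 4.1 answer Problem 2.1 for isotropic laws and generically rigid cores: the condition is $N\nu\le1$.

### B. Reduction to two bodies

The solution in Theorem 4.1 need not attract other trajectories. To obtain an open set of failures, we first replace the core by one point $c$. For $D>0$, the *two-body system* is
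$$\dot x=Ax-Bf_0,\qquad\dot c=f_0/N,\qquad f_0=(|z|^2-D)z,\qquad z=y-c. \tag{6}$$

We say that a law *fails robustly* on a core if there is a nonempty open set of desired configurations with the following property. For each of them, a nonempty open set of initial states of (1) satisfies $\inf_{t\ge0}|y(t)|>0$.

**Lemma 4.1.** Suppose that (6) has a nonempty, compact, asymptotically stable invariant set on which $y\ne0$. Then the law fails robustly on every generically rigid core with $N$ nodes.

*Proof.* See Appendix A. ∎

From now on $K=\kappa I$, with $\kappa$ a real rational function. Let $M$ be the characteristic polynomial of one coordinate of the lone leader. Define the monic polynomial $Q$ by
$$\frac{Q}{M}=\frac Nn\Big(\sigma+\frac1N\Big). \tag{7}$$

**Lemma 4.2.** Let $\gamma\in\mathbb R$ and $\omega>0$ be such that $F:=sM+\gamma Q$ vanishes at $\mathrm i\omega$. Let $\chi>\max(0,2\gamma)$. Write $F_\pm(s)=F(s\pm\mathrm i\omega)$ and $Q_\pm(s)=Q(s\pm\mathrm i\omega)$, and put
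$$\Delta=F_+F_-+\frac\chi2(F_+Q_-+F_-Q_+).$$
Suppose that $\Delta(s)/s$ is Hurwitz. If $d=3$, suppose also that $F(s)/(s^2+\omega^2)$ is Hurwitz. Then the hypothesis of Lemma 4.1 holds with $D=N(\chi-2\gamma)/(2n)$.

*Proof.* Put $h=(n/N)f_0$. In each coordinate, (6) is a linear system from $h$ to $z$, with characteristic polynomial $sM$ and transfer function $-Q/(sM)$.

Let $r^2=N\chi/(2n)$. On $|z|=r$ we have $h=\gamma z$, so (6) has a horizontal solution with $z=re^{\mathrm i\omega t}$. From $\dot y=\dot z+h/n$ we get
$$y=\Big(1-\frac{\mathrm i\gamma}{n\omega}\Big)z\ne0.$$
Here $\gamma\neq0$, because $M$ is Hurwitz.

Write $z=re^{\mathrm i\omega t}(1+\zeta)$. To first order, $h$ changes by $re^{\mathrm i\omega t}(\gamma\zeta+\chi\operatorname{Re}\zeta)$. In the variables $\zeta,\bar\zeta$, the horizontal linearization in the rotating frame has characteristic polynomial
$$\det\begin{bmatrix}F_++\frac\chi2Q_+&\frac\chi2Q_+\\[2pt]\frac\chi2Q_-&F_-+\frac\chi2Q_-\end{bmatrix}=\Delta .$$
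For $d=3$, the vertical linearization decouples and has characteristic polynomial $F$.

The group $SO(d)$ is a symmetry of (6). It acts freely near this solution, since $y$ and $z$ are linearly independent. The tangent space to the group orbit accounts for the eigenvalue $0$ and, if $d=3$, for $\pm\mathrm i\omega$. All other eigenvalues have negative real part. In the quotient by $SO(d)$, the solution is thus an asymptotically stable equilibrium. Its group orbit is the required invariant set. ∎

We use one special case twice. If $\omega=1$, $Q=s^2+as+u$ and $F=(s^2+1)(s-\mu)$, then $F_+=s(s+2\mathrm i)(s-\mu+\mathrm i)$. Expanding gives $\Delta=s\Pi$, where
$$\begin{aligned}\Pi&=s(s^2+4)\big((s-\mu)^2+1\big)+\chi G,\\ G&=s^4+(a-\mu)s^3+(3+u-a\mu)s^2+\big(a-(3+u)\mu\big)s+2(1-u-a\mu).\end{aligned} \tag{8}$$

### C. A leader with a first-order lag in the plane

**Lemma 4.3.** Let $n\ge4$, $1/n<u<1/\sqrt n$, $a=\sqrt{(nu-1)(1-u)}$ and $\mu=au/(1-u)$. Then $\Pi$ in (8) is Hurwitz for $\chi=2\mu/u$ or for $\chi=4\mu/u$.

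*Proof.* See Appendix B. ∎

**Theorem 4.2.** Let $d=2$, $N\ge3$ and $\kappa(s)=k/(\tau s+1)$ with $k,\tau>0$. If
$$k\tau>\frac{n}{(\sqrt n-1)^2},$$
which is equivalent to $N\nu>1$, then the law fails robustly on every generically rigid core with $N$ nodes.

*Proof.* The equivalence is computed in Section V. With $a=1/\tau$ and $b=k/\tau$, we have $M=s^2+as+b$ and $Q=s^2+as+b/n$.

Multiplying time by $\omega_0$ and dividing lengths by $\sqrt{\omega_0}$ preserves the form of (6) and replaces $(k,\tau)$ by $(k/\omega_0,\tau\omega_0)$. So only $k\tau=b/a^2$ matters. On $1/n<u<1/\sqrt n$, the continuous function
$$\frac{nu}{(nu-1)(1-u)}$$
has endpoint limits $\infty$ and $n/(\sqrt n-1)^2$. We may therefore assume that $b=nu$ and $a^2=(nu-1)(1-u)$ for some such $u$.

Take $\gamma=-a/(1-u)<0$ and $\mu=au/(1-u)$. Then $a+\gamma=\gamma u=-\mu$ and $b+\gamma a=1$. Hence $F=(s^2+1)(s-\mu)$. Lemmas 4.3, 4.2 and 4.1 complete the proof. ∎

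**Remark 4.1.** For every $k,\tau>0$, the linearization of (1) at a desired formation has no nonzero eigenvalue in the closed right half-plane. Such an eigenvalue $s$, with position part $\zeta\ne0$ in its eigenvector, would satisfy
$$s|\zeta|^2+\zeta^*\nabla^2V\zeta+\frac{k|\zeta_n|^2}{\tau s+1}=0 .$$
Since $\nabla^2V\succeq0$, taking real parts forces $\zeta_n=0$. Then $s$ is real and nonpositive, a contradiction. The failure in Theorem 4.2 is therefore a nonlinear effect.

### D. Optimality of the constant in 2-D and 3-D

The motion used in Theorem 4.2 is unstable to vertical perturbations, because $F$ has the root $\mu>0$. A different law covers both dimensions.

**Theorem 4.3.** Let $d\in\{2,3\}$, $N\ge d+1$ and $\epsilon>0$. There is a law $K=\kappa I$ satisfying Assumption 2.2 and $1<N\nu<1+\epsilon$ that fails robustly on every generically rigid core with $N$ nodes.

*Proof.* We choose parameters $\gamma_0$, $\chi$ and $\beta$, in this order.

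*Step 1: a second-order model.* For $\gamma_0>1/2$ close to $1/2$, let
$$Q_0=s^2+s+2,\qquad M_0=s^2+\gamma_0s+1-\gamma_0 .$$
Then $F_0:=sM_0+\gamma_0Q_0=(s^2+1)(s+2\gamma_0)$, and
$$\operatorname{Re}\frac{Q_0}{M_0}(\mathrm i\omega)=\frac{(\omega^2-1)(\omega^2-2+2\gamma_0)}{|M_0(\mathrm i\omega)|^2}. \tag{9}$$
The infimum $m_0$ of (9) is negative and tends to $0$ as $\gamma_0\downarrow1/2$. In (8),
$$G=s^4+(1+2\gamma_0)s^3+(5+2\gamma_0)s^2+(1+10\gamma_0)s+2(2\gamma_0-1).$$
At $\gamma_0=1/2$ this is $s(s^3+2s^2+6s+6)$, and the cubic is Hurwitz. For slightly larger $\gamma_0$, the root at $0$ moves left. Fix $\gamma_0$ so that $G$ is Hurwitz and $n|m_0|<\epsilon$.

As $\chi\to\infty$, four roots of $\Pi$ tend to those of $G$, and the fifth tends to $-\infty$. Fix $\chi>2\gamma_0$ so that $\Pi$ is Hurwitz, and write $\Delta_0=s\Pi$.

*Step 2: the law.* By (7), a law must have $Q(0)/M(0)=1/n$. Put $\varrho=(1-\gamma_0)/(2n)\in(0,1)$ and, for small $\beta>0$,
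$$Q=(s+\varrho\beta)Q_0,\qquad M=(s+\beta)M_0 .$$
These polynomials are coprime, and $nQ-M=sT$ for a quadratic $T$. The function $\kappa=n(M-Q)/T$ is proper and in lowest terms. Since $sT+n(M-Q)=NM$, the lone leader has the Hurwitz characteristic polynomial $M$, and (7) holds.

The factor $(\mathrm i\omega+\varrho\beta)/(\mathrm i\omega+\beta)$ has modulus at most $1$ and real part at least $\varrho$. As $\beta\to0$, it tends to $1$ uniformly on $|\omega|\ge\sqrt\beta$. On $|\omega|\le\sqrt\beta$, the function $Q_0/M_0$ tends uniformly to a positive constant. Hence
$$N\nu=1-n\inf_\omega\operatorname{Re}\frac QM(\mathrm i\omega)\ \longrightarrow\ 1+n|m_0|\in(1,1+\epsilon).$$

*Step 3: the spectrum.* The function (9) changes sign at $\omega=1$. So $\operatorname{Re}(Q/M)$ vanishes at some $\mathrm i\omega_\beta$ with $\omega_\beta\to1$. The number $\gamma=-\mathrm i\omega_\beta M(\mathrm i\omega_\beta)/Q(\mathrm i\omega_\beta)$ is real and tends to $\gamma_0$. Form $F$ and $\Delta$ from $\gamma$, $\omega_\beta$ and $\chi$ as in Lemma 4.2.

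Coefficientwise, $F\to sF_0$ and $\Delta\to(s^2+1)\Delta_0$. Thus only the root of $F$ near $0$ and the roots of $\Delta$ near $\pm\mathrm i$ remain to be checked. Locally uniformly in $w\in\mathbb C$,
$$\frac{F(\beta w)}\beta\to2\gamma_0(w+\varrho),\qquad\frac{Q(\beta w)}\beta\to2(w+\varrho),$$
and consequently
$$\frac{\Delta(-\mathrm i\omega_\beta+\beta w)}\beta\to-2\mathrm i\,\Delta_0(-\mathrm i)\,(w+\varrho).$$
Here $\Delta_0(-\mathrm i)\ne0$, because $\Pi$ is Hurwitz. By Rouché's theorem, the remaining roots are $-\varrho\beta+o(\beta)$ for $F$ and $\pm\mathrm i\omega_\beta-\varrho\beta+o(\beta)$ for $\Delta$. For small $\beta$ they have negative real part, so Lemmas 4.2 and 4.1 apply. ∎

## V. Examples

All values in this section come from exact calculation. Each law in the table satisfies Assumption 2.2 for all positive gains and time constants, and for $|\alpha|<90^\circ$.

| Law | $\kappa(s)$ | $N\nu\le1$ if and only if | Triangle, $N=3$ |
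|---|---|---|---|
| Proportional [5] | $k$ | always | always |
| First-order lag | $k/(\tau s+1)$ | $k\tau\le n/(\sqrt n-1)^2$ | $k\tau\le4$ |
| Proportional-integral | $k+k_I/s$ | $k_I\le k^2/(\sqrt n-1)^2$ | $k_I\le k^2$ |
| Compass error, $d=2$ | $ke^{\mathrm i\alpha}$ | $\tan(\lvert\alpha\rvert/2)\le1/\sqrt n$ | $\cos\alpha\ge3/5$ |

To verify the table, put $t=\omega^2$. For the lag, with $a=1/\tau$ and $b=k/\tau$, the inequality $1+N\operatorname{Re}\sigma(\mathrm i\omega)\ge0$ becomes
$$nt^2-\big((n+1)b-na^2\big)t+b^2\ge0.$$
For the proportional-integral law it becomes
$$nt^2-\big((n+1)k_I-k^2\big)t+k_I^2\ge0.$$
A quadratic $nt^2-c_1t+c_0^2$ with $c_0>0$ is nonnegative on $t\ge0$ exactly when $c_1\le2\sqrt n\,c_0$. This gives both bounds. For the compass error, minimizing $\operatorname{Re}\sigma(\mathrm i\omega)$ gives $\nu=(\sec\alpha-1)/2$.

Thus any fixed integral gain or nonzero compass error destroys the convergence guarantee once there are enough followers. A lag with $k\tau\le1$ never does.

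For an instance of Theorem 4.2, take $N=3$, $k=8/3$, $\tau=5/3$ and $D=3/2$. Then $k\tau=40/9>4$, and (6) has the solution
$$z=\tfrac{\sqrt3}2e^{\mathrm it},\qquad c=\tfrac{\mathrm i}4z,\qquad y=\big(1+\tfrac{\mathrm i}4\big)z,\qquad v=(\mathrm i-1)z .$$
Here $u=\mu=2/5$, $\chi=2$, and
$$\Pi=s^5+1.2s^4+5.56s^3+3.12s^2+3.12s+1.44,$$
which passes the Routh test. By Appendix A, this failure persists for a large, thin triangle whose third vertex lies near the midpoint of the opposite side.

## VI. Conclusion

An isotropic linear law that stabilizes the lone flex node leads every rigid formation of $N$ followers to the target, from every initial state, exactly when $N\nu\le1$. The strict inequality preserves the almost global stability of the triangle and the tetrahedron. The constant cannot be improved for that weaker property either.

We have not proved necessity for anisotropic laws, or almost global stability at the boundary $N\nu=1$. For an individual law other than the planar lag, the threshold for almost global stability may also be larger than the threshold for convergence from every state.

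## Appendix A. Proof of Lemma 4.1

*A trapping region.* By the converse Lyapunov theorem [18], there is a smooth nonnegative function near the invariant set that vanishes exactly on it and has negative derivative along (6) elsewhere. Take a small sublevel set $\mathcal U$ that is compact and on which $y\neq0$. There is $\epsilon_0>0$ such that every velocity within $\epsilon_0$ of the vector field (6) points strictly inward on $\partial\mathcal U$. Put $\bar f=1+\max_{\mathcal U}|f_0|$.

*The desired shape.* Let $q$ be an infinitesimally rigid core configuration with centroid $0$. For a skew-symmetric matrix $\Theta$, write $\Theta q=(\Theta q_i)_{i\le N}$, and define
$$\Lambda=\max_{\Theta\ne0}\frac{|\Theta q_N|^2}{|\Theta q|^2}.$$
If $q_N\ne0$, stretch the directions orthogonal to $q_N$ by a large factor. This preserves infinitesimal rigidity and fixes $q_N$. A nonzero skew-symmetric matrix has rank at least two, so it cannot vanish on $q_N^\perp$. Since $q$ spans $\mathbb R^d$, the denominator tends to infinity uniformly over $\|\Theta\|=1$. We may thus assume $\bar f\Lambda<\epsilon_0/2$.

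Take the desired core shape to be $Rq$, and set $\bar d_{nN}^{\,2}=D$. All asymptotic notation below refers to $R\to\infty$ with $q$ fixed.

*Deformation of the core.* Let $V_r$ be the part of $V$ due to core edges. Near the rigidly moved copies of $Rq$ we have smooth coordinates
$$p_i=c_0+U(Rq_i+w_i),\qquad U\in SO(d),$$
where $w$ is orthogonal to all translations and to all vectors $\Theta q$. By infinitesimal rigidity and quartic scaling, there are $c_1,C_1>0$, independent of $R$, such that for $|w|\le c_1R$,
$$C_1^{-1}R^2|w|^2\le V_r\le C_1R^2|w|^2,\qquad C_1^{-1}R^2|w|\le|\nabla V_r|\le C_1R^2|w| .$$
Let $\mathcal W$ be the part of this neighborhood where $V_r\le2C_1^3\bar f^{\,2}R^{-2}$. On $\mathcal W$ we have $|w|=O(R^{-2})$ and $|\nabla V_r|=O(1)$. On $\partial\mathcal W$ we have $|\nabla V_r|>\bar f$. By (1),
$$\dot V_r\le-|\nabla V_r|\,\big(|\nabla V_r|-|f|\big).$$
So the core cannot leave $\mathcal W$ while $|f|\le\bar f$.

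*Rotation of the core.* Write $\dot U=U\Theta$. Take the inner product of the core equations with $RU\Theta q$. Rotation invariance gives $\langle U\Theta(Rq+w),\nabla V_r\rangle=0$, and therefore
$$R^2|\Theta q|^2+R\langle\Theta q,\Theta w\rangle=R\langle U\Theta q_N,f\rangle+\langle U\Theta w,\nabla V_r\rangle .$$
The norms $\|\Theta\|$ and $|\Theta q|$ are equivalent. On $\mathcal W$, and for $|f|\le\bar f$, it follows that $R|\Theta q|\le\bar f\sqrt\Lambda+o(1)$. Hence $R|\Theta q_N|\le\bar f\Lambda+o(1)$.

Define $c=c_0+RUq_N$. Since $\dot c_0=f/N$,
$$|\dot c-f/N|\le\bar f\Lambda+o(1),\qquad|p_N-c|=O(R^{-2}). \tag{10}$$

*Conclusion.* Suppose that $(x,c)\in\mathcal U$ and the core lies in $\mathcal W$. The second estimate in (10) gives $f=f_0+O(R^{-2})$, so $|f|\le\bar f$ for large $R$. The first estimate then shows that the velocity of $(x,c)$ is within $\epsilon_0$ of (6). Neither constraint can therefore be violated at a first exit time.

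The two constraints define a set of states with nonempty interior, and $|y|$ is bounded away from zero on it. All constants can be chosen uniformly for $q$ near the selected configuration and for $\bar d_{nN}^{\,2}$ near $D$. This gives an open set of desired configurations. ∎

## Appendix B. Proof of Lemma 4.3

Put
$$\eta=\frac{\mu^2}u=\frac{u(nu-1)}{1-u},\qquad\delta=(1-u)(1-\eta),\qquad\chi=\frac{m\mu}u,\quad m\in\{2,4\}.$$
Since $1/n<u<1/\sqrt n$, both $\eta$ and $\delta$ lie in $(0,1)$. Also $a=\mu(1-u)/u$ and $\delta=1-u-a\mu$. Substitution in (8) gives
$$\Pi(\mathrm i\omega)=\frac\mu uE(\omega^2)+\mathrm i\omega\,O(\omega^2),$$
where
$$\begin{aligned}E(t)&=m\big(t^2-(2+2u+\delta)t+2\delta\big)+2ut(4-t),\\ O(t)&=(4-t)(1+u\eta-t)+\frac{m\eta}u\big(1-4u-u^2-(1-2u)t\big).\end{aligned}$$
Both are quadratics with positive leading coefficient. By the Hermite–Biehler theorem [19], $\Pi$ is Hurwitz if the roots $\epsilon_1,\epsilon_2$ of $E$ and $o_1,o_2$ of $O$ satisfy
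$$0<\epsilon_1<o_1<\epsilon_2<o_2 .$$

For either value of $m$,
$$E(0)=2m\delta>0,\qquad E(2)=4u(2-m)\le0,\qquad E(4)=m\big(8(1-u)-2\delta\big)>0,$$
$$O(1)=\eta\big(3u-m(2+u)\big)<0,\qquad O(4)=-\frac{m\eta}u(1-u)(3-u)<0 .$$
It suffices to find $t_0\in(0,1)$ with $E(t_0)\le0<O(t_0)$. Indeed, we then have $\epsilon_1\in(0,t_0]$, $o_1\in(t_0,1)$, $\epsilon_2\in[2,4)$ and $o_2>4$.

- **Case $\eta(2-u)>u$.** Take $m=2$ and $t_0=1-\eta$. Then $E(t_0)=0$ and
$$O(t_0)=\eta(1-u)\Big(\frac{\eta(2-u)}u-1\Big)>0 .$$

- **Case $\eta(2-u)\le u$.** This says $(nu-1)(2-u)\le1-u$, so $nu<3/2$ and $u<3/8$. Take $m=4$ and $t_0=\delta$. Then $E(\delta)=-2u\delta^2<0$. Using $\delta\le1-u$ and $1+u\eta-\delta=u+\eta$, we obtain
$$O(\delta)\ge(3+u)(u+\eta)-4\eta(1+3u)=u(3+u)-\eta(1+11u)\ge\frac{u\,(5-12u-u^2)}{2-u}>0 .$$

In both cases $\Pi$ is Hurwitz. ∎
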